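\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remrk}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bPhi}{\mathbf{\Phi}}

\begin{document}

\title{The Exact Price of Scalar Quantization\\ in Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much reconstruction accuracy is lost when $m$ compressive sensing (CS) measurements of a $K$-sparse signal are quantized one at a time. For i.i.d. measurement matrices and high rates, the mean squared error of the best scalar quantizer equals $\Gamma(m/K)$ times Shannon's distortion rate function of the signal, where $\Gamma$ is explicit and decreases rapidly to $e$. A fixed-rate uniform quantizer with reused labels attains this factor, and joint entropy coding cannot reduce it. For quantizers that act on blocks of $d$ measurements, the smallest possible factor is $1+(1+o(1))\sqrt{(\ln d)/d}$.
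\end{abstract}

\section{Introduction}

In compressive sensing (CS), a signal $\bx\in\mathbb{R}^N$ with only $K$ nonzero entries is acquired through $m$ linear measurements \cite{Donoho,CT}. The measurement matrix is usually random, so the sensor needs no knowledge of the signal and the work is left to the decoder. A digital sensor must also convert its measurements into bits, and the simplest conversion applies one fixed $R$-bit quantizer to each of them. The basic question is how this compares with the best possible use of the same $mR$ bits.

Dai, Pham and Milenkovic \cite{DPM} studied the average-case form of this question. They found the high-rate distortion of the measurements under scalar quantization, and bounded it for entropy coded and vector quantization. Their upper bounds on the reconstruction error decay as $2^{-2R}$, while their lower bound for vector quantization decays as $2^{-2Rm/K}$. When the quantization regions are intervals, the slower decay is unavoidable, because most strings of labels never occur \cite{GVT,BJKS}. This redundancy can be reduced by coding the labels jointly, or by giving distant intervals the same label \cite{GFR}. Boufounos \cite{Bouf} proved that periodic quantizers give an error that is exponentially small in $m$. Quantizers with reused labels were tuned numerically in \cite{KGR}, a syndrome-based code was built in \cite{GBKD}, and exponential decay is also known for quantizers with memory \cite{SWY}. Exact expressions exist for particular schemes, such as separately coded measurements with a known support \cite{CRM} and Gaussian random codebooks \cite{KRE}. To our knowledge, neither the best scalar quantizer nor its loss against Shannon's limit has been determined.

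We determine both at high rate. The best scalar quantizer has distortion $\Gamma(m/K)$ times Shannon's limit. The explicit function $\Gamma$ is always larger than $e$ and approaches $e$ at a Gaussian rate. Once $m/K$ is large, random measurement followed by scalar quantization therefore costs $4.34$ dB, or half a nat per nonzero entry, however many measurements are taken. The classical loss of scalar quantization is $\pi e/6$, or $1.53$ dB \cite{GP}. We also find how fast vector quantization removes the loss. With blocks of length $d$, the relative excess distortion is asymptotic to $\sqrt{(\ln d)/d}$, the square root of its classical value \cite{Zador}.

The proofs have two parts. The first is a formula for the joint entropy of the labels. For $d=1$ it is due to Barbier et al.\ \cite{BKMMZ}. We give a short proof for every $d$, which adds one measurement at a time as in \cite{RP} and uses a Hamilton--Jacobi equation as in \cite{Mourrat}. The second part optimizes this formula over all quantizers, by means of sharp inequalities between the entropy and the Fisher information of a set smoothed by Gaussian noise. The results concern the optimal decoder, and we make no claim about its complexity.

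Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:analysis} states the main theorems. Section~\ref{sec:design} describes the quantizers and reduces the theorems to geometric problems. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Entropies are in nats and the rate $R$ is in bits. Throughout, $Z$ is a standard Gaussian variable or vector with density $\varphi$, and $\Psi$ is the scalar Gaussian distribution function. We write $\eta(x)=-x\ln x$, $h_b$ for the binary entropy, $h_{\rm diff}$ for differential entropy, and $\mmse(U|V)=\E\|U-\E[U|V]\|^2$.

\subsection{Compressive Sensing (CS)}

The measurement vector of a random $K$-sparse signal $\bX\in\mathbb{R}^N$ is $\mathbf{Y}=\bPhi\bX\in\mathbb{R}^m$. The decoder knows $\bPhi$ and receives a finite description $\bB$ of $\mathbf{Y}$. Its smallest possible mean squared error is $\mmse(\bX|\bPhi,\bB)$.

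\subsection{Scalar and Vector Quantization}

A \emph{$d$-dimensional quantizer} is a map $\q$ from $\mathbb{R}^d$ to a finite label set $\mathcal{C}$, such that each region $\q^{-1}(c)$ has a boundary of Lebesgue measure zero. The regions need not be convex or connected. The vector $\mathbf{Y}$ is cut into $\lfloor m/d\rfloor$ blocks of length $d$, and $\bB$ is the list of their labels. Scalar quantization is the case $d=1$. The quantizer is designed in advance and does not depend on $N$ or $\bPhi$. Its distortion per nonzero entry is
\[
D(\q):=\limsup_{N\to\infty}\frac1K\,\mmse(\bX|\bPhi,\bB).
\]
We consider two distortion rate functions:
\begin{align*}
D_d^*(R)&:=\inf\{D(\q):\ |\mathcal{C}|\le 2^{dR}\},\\
D_{d,enc}^*(R)&:=\inf\Big\{D(\q):\ \limsup_{N\to\infty}\tfrac1m H(\bB|\bPhi)\le R\ln2\Big\}.
\end{align*}
The first uses no entropy coding. The second allows ideal joint coding of all the labels, by an encoder that knows $\bPhi$. Clearly $D^*_{d,enc}\le D^*_d$.

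\subsection{Smoothed Quantization Cells}

For a bounded measurable set $S\subset\mathbb{R}^d$ of volume $|S|$, let $p_S(v)=\Pr(v+Z\in S)$ and
\[
\sH(S):=\int\eta(p_S),\qquad \sJ(S):=\int\frac{\|\nabla p_S\|^2}{p_S}.
\]
Both are zero if $|S|=0$. If $U$ is uniform on $S$, then $U+Z$ has density $p_S/|S|$, and
\begin{equation}\label{eq:HJ}
\frac{\sH(S)}{|S|}=h_{\rm diff}(U+Z)-\ln|S|,\qquad \frac{\sJ(S)}{|S|}=d-\mmse(U|U+Z).
\end{equation}
For intervals we put
\[
h(\ell):=\frac{\sH([0,\ell])}{\ell},\qquad j(\ell):=\frac{\sJ([0,\ell])}{\ell}.
\]
Thus $h(\ell)$ is the entropy of $Z$ after uniform quantization with step $\ell$, averaged over the offset of the grid.

\section{Distortion Analysis}\label{sec:analysis}

We use the probabilistic model of \cite{DPM} and the same order of limits: first the dimensions grow, and then the rate.

\noindent\textbf{Assumptions I}:
\begin{enumerate}
\item $\bPhi=\bA/\sqrt N$, where the entries of $\bA$ are i.i.d. from a fixed Subgaussian law with mean zero and variance one. (The scale can be absorbed into the quantizer.)
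\item $\bX$ is independent of $\bPhi$. Its support is uniform among the sets of size $K$. Its nonzero entries are independent copies of a Subgaussian variable $\xi$ with mean zero, variance one and finite differential entropy.
\item As $N\to\infty$, $K/N\to\rho\in(0,1]$ and $m/K\to\alpha\in(1,\infty)$.
\end{enumerate}

Let $X_0$ equal $\xi$ with probability $\rho$ and zero otherwise, and let
\[
C_X:=\frac{1}{2\pi e}\exp\Big(2h_{\rm diff}(\xi)+\frac{2h_b(\rho)}{\rho}\Big).
\]
At $\alpha\rho R$ bits per entry, Shannon's distortion rate function of $X_0$ is $(1+o(1))\rho\,C_X2^{-2\alpha R}$ as $R\to\infty$ \cite{GLZ}. So $C_X2^{-2\alpha R}$ is the distortion per nonzero entry of an ideal encoder that sees the signal and spends $mR$ bits.

\subsection{Distortion of Scalar Quantization}

\begin{thm}\label{thm:scalar}
Under Assumptions I, there is a unique $\ell_\alpha>0$ with $j(\ell_\alpha)=1/\alpha$, and
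\[
\lim_{R\to\infty}2^{2\alpha R}D_1^*(R)=\Gamma(\alpha)\,C_X,\qquad \Gamma(\alpha):=\exp\big(2\alpha h(\ell_\alpha)-1\big).
\]
The function $\Gamma$ is nonincreasing, $\Gamma(\alpha)>e$ for every $\alpha$, and $\Gamma(\alpha)=e+O(e^{-c\alpha^2})$ as $\alpha\to\infty$, for an absolute constant $c>0$.
\end{thm}

The proof is completed in Appendix~\ref{app:scalar}. The origin of the number $e$ is as follows. Suppose that the decoder has error $D$ per entry. Then the other labels predict a given measurement up to a Gaussian error of variance $D$. Let $H$ be the entropy of the label given this prediction, and let $J$ be the fraction of the error variance that the label removes. At high rate, the joint entropy of the labels exceeds Shannon's rate by $mH-K/2$ nats, and $D$ settles at a value where $mJ=K$. In the limit, every scalar quantizer has $H\ge J$, and long intervals give near equality. The excess is therefore at least $K/2$ nats, which is a factor $e$ in distortion.

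\subsection{Scalar Quantization with Entropy Encoding}

\begin{thm}\label{thm:enc}
Under Assumptions I,
\[
\lim_{R\to\infty}2^{2\alpha R}D_{1,enc}^*(R)=\Gamma(\alpha)\,C_X .
\]
\end{thm}

So no lossless processing of the labels, including Slepian--Wolf coding, improves on the best fixed-rate scalar quantizer.

\begin{remrk}
All our lower bounds remain valid if the quantizer also depends on a dither that is i.i.d. across blocks and known to the decoder. In the proofs, the dither is treated as part of the matrix, and the functions $H_\q$ and $J_\q$ of Appendix~\ref{app:formula} are averaged over it. This covers the quantizers of \cite{Bouf}.
\end{remrk}

\subsection{Distortion of Vector Quantization}

\begin{thm}\label{thm:vector}
For every $\epsilon>0$ there is a $d_0(\epsilon)$ such that, under Assumptions I and for all $d\ge d_0(\epsilon)$,
\begin{equation}\label{eq:vlb}
\liminf_{R\to\infty}\frac{2^{2\alpha R}}{C_X}D^*_{d,enc}(R)\ge1+(1-\epsilon)\sqrt{\frac{\ln d}{d}} .
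\end{equation}
If in addition $\alpha\ge\sqrt d$, then
\begin{equation}\label{eq:vub}
\limsup_{R\to\infty}\frac{2^{2\alpha R}}{C_X}D^*_{d}(R)\le1+(1+\epsilon)\sqrt{\frac{\ln d}{d}} .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:vector}. The square root comes from two competing losses. Suppose that a label removes a fraction $s$ of the error variance of its block. Then about $s/4$ nats per nonzero entry are lost even with ideal cells. The sharp edges of the cells cost a further $\ln(ds)/(2ds)$. The sum is smallest near $s=\sqrt{(\ln d)/d}$. We do not find the exact constant for any fixed $d\ge2$.

\subsection{CS Measurement Matrix Quantization Effects}

None of the constants above depends on the law of the matrix entries. In particular, a Gaussian matrix may be replaced by its signs without changing the optimal high-rate reconstruction distortion of scalar quantization. The corresponding fact for the distortion of the measurements was noted in \cite{DPM}.

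\section{Quantizer Design for CS}\label{sec:design}

Lower bounds follow from inequalities for a single cell.

\begin{prop}\label{prop:lb}
Let $\lambda\ge0$ and $\mu\in\mathbb{R}$ satisfy $\sH(S)-\lambda\sJ(S)\ge\mu d|S|$ for every bounded measurable $S\subset\mathbb{R}^d$. Under Assumptions I,
\[
\liminf_{R\to\infty}2^{2\alpha R}D^*_{d,enc}(R)\ge C_X\exp(2\lambda+2\alpha\mu-1).
\]
\end{prop}

For upper bounds, start with a partition $\mathcal{P}$ of a box $Q\subset\mathbb{R}^d$ into finitely many convex cells, and put
\[
\bar h=\frac{1}{d|Q|}\sum_{S\in\mathcal{P}}\sH(S),\qquad \bar\jmath=\frac{1}{d|Q|}\sum_{S\in\mathcal{P}}\sJ(S).
\]
Extend $\mathcal{P}$ periodically to $\mathbb{R}^d$ and scale it by a small factor $\Delta$. Then give each cell an independent uniform label from a set of size $\lfloor2^{dR}\rfloor$. One good labelling is fixed and used for every block.

\begin{prop}\label{prop:ub}
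Under Assumptions I, if $\bar\jmath>1/\alpha$, then
\[
\limsup_{R\to\infty}2^{2\alpha R}D^*_{d}(R)\le C_X\exp(2\alpha\bar h-1).
\]
\end{prop}

Both propositions are proved in Appendix~\ref{app:bounds}. For $d=1$ the two bounds meet when $\mathcal{P}$ is a single interval. A uniform quantizer with randomly reused labels is therefore asymptotically optimal.

\appendix

\subsection{Entropy and Distortion of a Fixed Quantizer}\label{app:formula}

Let $I(s)=I(X_0;\sqrt sX_0+Z)$. By \cite{GSV}, $2I'(s)=\mmse(X_0|\sqrt sX_0+Z)$. This is at most $1/s$, and it decreases strictly and continuously from $\rho$ to $0$. For $0<D\le\rho$ define
\[
I^*(D):=\sup_{s\ge0}\{I(s)-sD/2\}\ge0 .
\]
The supremum is attained at the point $s(D)$ where $2I'=D$, and the derivative of $I^*$ is $-s(D)/2$.

As $s\to\infty$, the event $\{X_0\ne0\}$ can be decided with vanishing error, and $h_{\rm diff}(\xi+Z/\sqrt s)\to h_{\rm diff}(\xi)$. The chain rule then gives $I(s)=\frac\rho2\ln(C_Xs)+o(1)$. Since $I'$ is monotone, $2sI'(s)\to\rho$. Hence, as $D\to0$,
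\begin{equation}\label{eq:Istar}
Ds(D)\to\rho,\qquad I^*(D)=\frac\rho2\ln\frac{\rho\,C_X}{eD}+o(1).
\end{equation}

For $0\le D\le\rho$, let $V\sim\mathcal{N}(0,(\rho-D)\mathbf{I}_d)$ be independent of $Z$, and let $G=V+\sqrt DZ$ and $b=\q(G)$. Define
\[
H_\q(D):=I(G;b|V)=H(b|V),\qquad J_\q(D):=\E\|\E[Z|b,V]\|^2=d-\frac{\mmse(G|b,V)}{D},
\]
the latter for $D>0$.

\begin{lem}\label{lem:concave}
$H_\q$ is continuous, nondecreasing and concave on $[0,\rho]$, and $2DH_\q'(D)=J_\q(D)$ on $(0,\rho)$. The same holds for $I(G;b|V)$ if $b$ is replaced, with a fixed probability, by a uniformly random label.
\end{lem}

\begin{IEEEproof}
Realize $V$ and $G$ as a Brownian motion $W$ at times $\rho-D$ and $\rho$. Let $p_c(s,v)=\Pr(b=c|W_s=v)$. Both $p_c(s,W_s)$ and $\nabla p_c(s,W_s)$ are martingales for $s<\rho$. It\^o's formula gives
\[
2H_\q'(D)=\E\sum_c\frac{\|\nabla p_c\|^2}{p_c}(\rho-D,V)=\frac{J_\q(D)}{D}.
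\]
The function $(g,p)\mapsto\|g\|^2/p$ is convex, so the middle term is nonincreasing in $D$. Continuity at the endpoints follows from martingale convergence.
\end{IEEEproof}

Put $t=\alpha\rho/d$, the limiting number of blocks per signal entry, and
\[
\Pi(D):=I^*(D)+tH_\q(D),\qquad 0<D\le\rho .
\]
By (\ref{eq:Istar}), $\Pi$ attains its minimum.

\begin{prop}\label{prop:formula}
Under Assumptions I, the following hold.
\begin{enumerate}
\item[(a)] $H(\bB|\bPhi)/N\to\min\Pi$.
\item[(b)] $\rho D(\q)\ge D_-$ for some minimizer $D_-$ of $\Pi$.
\item[(c)] If $\E[G|\q(G)]$ is not almost surely zero, then $\rho D(\q)\le D_+$ for some minimizer $D_+$ of $\Pi$.
\end{enumerate}
\end{prop}

To prove this, let $\bA_1,\bA_2,\ldots$ be i.i.d. $d\times N$ blocks and let $b_i=\q(\bA_i\bX/\sqrt N)$. Introduce the side information $\bU_r=r\bX+\mathbf{W}_r$, where $\mathbf{W}$ is an independent Brownian motion. Write $\mathcal{D}_{k,r}=((\bA_i,b_i)_{i\le k},\bU_r)$, and set
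\[
F_N(\tau,r)=\frac1NI(\bX;\mathcal{D}_{\lfloor\tau N\rfloor,r}),\qquad M_N(\tau,r)=\frac1N\mmse(\bX|\mathcal{D}_{\lfloor\tau N\rfloor,r}).
\]
Then $2\partial_rF_N=M_N$ \cite{GSV}, so $F_N$ is concave in $r$. The first four steps below prove that, for all $\tau,r\ge0$,
\begin{equation}\label{eq:hopf}
\lim_{N\to\infty}F_N(\tau,r)=\inf_{0<D\le\rho}\{I^*(D)+\tau H_\q(D)+rD/2\}.
\end{equation}
Each block changes $NF_N$ by at most $\ln|\mathcal{C}|$, so this implies (a).

\subsubsection{Two reductions}
Couple $\bX$ with a vector $\bX'$ whose entries are independent copies of a finite-valued variable $X_0'$ with second moment $\rho$. We may arrange that $\E(X_0-X_0')^2\le\epsilon$ and $\limsup\E\|\bX-\bX'\|^2/N\le\epsilon$. Write $o_\epsilon(1)$ for terms that vanish when $N\to\infty$ and then $\epsilon\to0$.

By the Central Limit Theorem, and because the region boundaries are null, the two signals give a block different labels with probability $o_\epsilon(1)$. Writing $\bA,\bB$ for the blocks and labels in use, we have $NF_N=H(\bB|\bA)+I(\bX;\bU_r|\bA,\bB)$. By Fano's inequality, replacing $\bB$ by $\bB'$ changes this by $o_\epsilon(1)N$. Next, splitting the Gaussian noise into two independent parts gives
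\[
I(\bX;\bU_r)\le I(\bX';\bU'_{r/(1-\theta)})+\frac{r}{2\theta}\E\|\bX-\bX'\|^2,\qquad 0<\theta<1 .
\]
This also holds conditionally on $(\bA,\bB')$, and with the two signals exchanged. Taking $\theta=\sqrt\epsilon$ shows that replacing $\bX$ by $\bX'$ changes $F_N$ by $o_\epsilon(1)$.

In dimension one, the same inequality shows that $I$ changes by $o_\epsilon(1)$ locally uniformly. The supremum defining $I^*(D)$ is attained in $[0,1/D]$, so $I^*$ changes by $o_\epsilon(1)$ uniformly on each interval $[D_1,\rho]$. Since $I^*$ is nonincreasing, restricting the infimum in (\ref{eq:hopf}) to $D\ge D_1$ changes it by at most $\tau H_\q(D_1)+rD_1/2$, which vanishes with $D_1$. So the right side of (\ref{eq:hopf}) also changes by $o_\epsilon(1)$.

Finally, replace each label by a uniformly random one with probability $\epsilon$, and read $H_\q$ as $I(G;b|V)$. By Fano's inequality, both sides of (\ref{eq:hopf}) again change by $o_\epsilon(1)$. In the next three steps we may therefore assume that $\bX$ is i.i.d. and finite-valued, and that a block with value $y$ receives label $c$ with a probability $L(c|y)\ge\epsilon/|\mathcal{C}|$.

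\subsubsection{Inner products of posterior samples}
Pass to a subsequence along which $F_N$ converges locally uniformly to a function $F$. This function is Lipschitz, concave in $r$, and satisfies $F(0,r)=I(r)$. It suffices to identify $F$. Fix $\tau$ and let
\[
\Lambda_r=\ln\sum_{\bx}\Pr(\bX=\bx)\,e^{\langle\bx,\bU_r\rangle-r\|\bx\|^2/2}\prod_{i\le\tau N}L(b_i|\bA_i\bx/\sqrt N).
\]
Given $\bX$, the variance of $\Lambda_r$ is $O(N)$ by the Efron--Stein and Gaussian Poincar\'e inequalities. Indeed, one block changes $\Lambda_r$ by at most $\ln(|\mathcal{C}|/\epsilon)$, and $\Lambda_r$ is $O(\sqrt N)$-Lipschitz in $\mathbf{W}_r$.

The mean $\E[\Lambda_r|\bX]$ is $O(N)$ and depends only on the empirical distribution of $\bX$. Two signals whose empirical distributions are within $o(1)$ of the prior differ, after a permutation, in $o(N)$ entries. With the same matrix and noise, their labels differ in $o(N)$ blocks on average, so their conditional means differ by $o(N)$. Hence
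\begin{equation}\label{eq:conc}
\E|\Lambda_r-\E\Lambda_r|=o(N).
\end{equation}

Let $\hat\bX_r$ and $\Sigma_r$ be the posterior mean and covariance. The variable $\bU_r$ is sufficient for the path up to time $r$. With the innovation Brownian motion $\tilde{\mathbf{W}}_r=\bU_r-\int_0^r\hat\bX_s\,ds$, It\^o's formula gives
\[
d\Lambda_r=\tfrac12\|\hat\bX_r\|^2dr+\langle\hat\bX_r,d\tilde{\mathbf{W}}_r\rangle,\qquad d\hat\bX_r=\Sigma_r\,d\tilde{\mathbf{W}}_r .
\]
Put $Q_r=\|\hat\bX_r\|^2/N$. By the first equation and (\ref{eq:conc}), $\int_r^{r+\gamma}Q_s\,ds$ concentrates at its mean for each $\gamma>0$. Also, for $r\le s\le r+\gamma$,
\[
\E|Q_s-Q_r|\le2\sqrt{\rho\,(M_N(\tau,r)-M_N(\tau,r+\gamma))}.
\]
Suppose that $r>0$ and that $M:=2\partial_rF(\tau,r)$ exists. By concavity, $M_N(\tau,r)\to M$, and the last bound vanishes when $N\to\infty$ and then $\gamma\to0$. Therefore $Q_r\to\rho-M$ in probability.

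The second equation gives $\int_0^\infty\E\,\mathrm{tr}\,\Sigma_r^2\,dr\le N\rho$. Along a further subsequence, $\E\,\mathrm{tr}\,\Sigma_r^2=o(N^2)$ for almost every $(\tau,r)$. Let $\bX^1,\bX^2,\ldots$ be conditionally independent posterior samples. Given the data, $\langle\bX^1,\bX^2\rangle$ has mean $NQ_r$ and variance $\mathrm{tr}\,\Sigma_r^2+2\hat\bX_r^T\Sigma_r\hat\bX_r$. Thus, for almost every $(\tau,r)$,
\begin{equation}\label{eq:gram}
\langle\bX^1,\bX^2\rangle/N\to\rho-M,\qquad\|\bX^1\|^2/N\to\rho\qquad\text{in probability.}
\end{equation}

\subsubsection{Adding one block}
Let $k=\lfloor\tau N\rfloor$ and $\pi_c=\Pr(b_{k+1}=c|\mathcal{D}_{k,r},\bA_{k+1})$. The next block increases $NF_N$ by $\E\sum_c\eta(\pi_c)-H(b|G)$, where $H(b|G)$ is the constant entropy of the label noise. For each integer $a\ge1$, (\ref{eq:gram}) and the Lindeberg Central Limit Theorem give
\[
\E\pi_c^a=\E\prod_{l=1}^aL(c|\bA_{k+1}\bX^l/\sqrt N)\to\E\prod_{l=1}^aL(c|V+\sqrt MZ^l).
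\]
Here $V\sim\mathcal{N}(0,(\rho-M)\mathbf{I}_d)$, the $Z^l$ are independent copies of $Z$, and we used that $L(c|\cdot)$ is continuous almost everywhere. Approximating $\eta$ by polynomials shows that the increment tends to $H_\q(M)$. By bounded convergence,
\begin{equation}\label{eq:pde}
\partial_\tau F=H_\q(2\partial_rF)\quad\text{almost everywhere.}
\end{equation}

\subsubsection{Solving the equation}
This step adapts the classical uniqueness argument for semiconcave solutions \cite[Sec.~3.3]{Evans}. Fix $D\in(0,\rho)$. By (\ref{eq:pde}) and Lemma~\ref{lem:concave},
\[
\partial_\tau F-2H_\q'(D)\,\partial_rF\le H_\q(D)-DH_\q'(D).
\]
Integrating along straight lines and using the continuity of $F$, we obtain
\[
F(\tau,r)\le I(r+2\tau H_\q'(D))+\tau\big(H_\q(D)-DH_\q'(D)\big)\le I^*(D)+\tau H_\q(D)+rD/2 .
\]

For the reverse inequality, let $\tilde H$ be a concave nondecreasing polynomial within $\gamma$ of $H_\q$ on $[0,\rho]$, such as a Bernstein polynomial. Let $\tilde F$ be a smooth average of small positive translates of $F$, and put $\tilde M=2\partial_r\tilde F\in[0,\rho]$. By (\ref{eq:pde}), $\partial_\tau\tilde F\ge\tilde H(\tilde M)-\gamma-\zeta$, where $\zeta\ge0$ tends to zero locally in $L^1$ as the translates shrink.

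Solve $y'(s)=-2\tilde H'(\tilde M(s,y(s)))$ backwards from $y(\tau)=r$. The solution stays in a bounded part of $[0,\infty)$. For every $D\in(0,\rho]$, concavity of $\tilde H$ gives
\[
\frac{d}{ds}\tilde F(s,y(s))\ge\tilde H(\tilde M)-\tilde M\tilde H'(\tilde M)-\gamma-\zeta\ge H_\q(D)+\frac D2y'(s)-2\gamma-\zeta .
\]
Integrate over $[0,\tau]$ and choose $D=2I'(y(0))$, so that $I(y(0))-Dy(0)/2=I^*(D)$. Then $\tilde F(\tau,r)$ is at least the right side of (\ref{eq:hopf}), less the error
\[
\|\tilde F-F\|_\infty+2\gamma\tau+\int_0^\tau\zeta(s,y(s))\,ds .
\]
The velocity field is nonincreasing in $y$, because $\tilde H$ and $\tilde F(s,\cdot)$ are concave. So $\partial y(s)/\partial r\ge1$ for $s\le\tau$, and the last integral tends to zero locally in $L^1(dr)$. Let the translates shrink and then let $\gamma\to0$. This proves (\ref{eq:hopf}) for almost every $r$, and by continuity for all $r$.

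\subsubsection{Proof of (b) and (c)}
Return to the original signal and quantizer, and let $F$ be the right side of (\ref{eq:hopf}). Let $D_r$ attain the infimum at $(t,r)$. Concavity of $F_N$ gives
\[
\rho D(\q)\ge\frac2r\big(F(t,r)-F(t,0)\big)\ge D_r .
\]
Every limit point of $D_r$ as $r\to0$ minimizes $\Pi$. This proves (b).

For (c), fix $0<\gamma<t$ and let $D^\gamma$ attain the infimum at $(t-\gamma,0)$. Concavity gives, for every $r>0$,
\begin{equation}\label{eq:side}
\limsup_{N\to\infty}M_N(t-\gamma,r)\le\frac2r\big(F(t-\gamma,r)-F(t-\gamma,0)\big)\le D^\gamma .
\end{equation}
It remains to remove the side information. The numbers $\iota_k=I(b_{k+1};\bU_r|\mathcal{D}_{k,0},\bA_{k+1})$ sum to at most $I(\bX;\bU_r)\le rK/2$. So $\iota_k=O(r/\gamma)$ for some $k$ between $(t-\gamma)N$ and $(t-\gamma/2)N$. Put
\[
\delta=\E[\bX|\mathcal{D}_{k,r}]-\E[\bX|\mathcal{D}_{k,0}],\qquad\psi(c)=\E[G|\q(G)=c],\qquad\Theta=\E\langle\psi(b_{k+1}),\bA_{k+1}\delta\rangle/\sqrt N,
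\]
with $\psi=0$ on labels of probability zero.

The entries of $\bX$ and $\delta$ have bounded fourth moments. We may therefore apply the Central Limit Theorem to $(\bA_{k+1}\bX,\bA_{k+1}\delta)/\sqrt N$ given $(\bX,\delta)$, and pass to expectations by uniform integrability. With $c_0=\E\|\psi(\q(G))\|^2/\rho>0$, this gives
\[
\Theta=c_0\E\langle\bX,\delta\rangle/N+o(1)=c_0\E\|\delta\|^2/N+o(1).
\]
On the other hand, $\E[\delta|\mathcal{D}_{k,0},\bA_{k+1}]=0$. So in $\Theta$ we may replace $\psi(b_{k+1})$ by
\[
\E[\psi(b_{k+1})|\mathcal{D}_{k,r},\bA_{k+1}]-\E[\psi(b_{k+1})|\mathcal{D}_{k,0},\bA_{k+1}].
\]
The Pinsker and Cauchy--Schwarz inequalities now give $\Theta=O(\sqrt{\iota_k})$. Since $\mmse(\bX|\mathcal{D}_{k,0})=\mmse(\bX|\mathcal{D}_{k,r})+\E\|\delta\|^2$, (\ref{eq:side}) yields $\rho D(\q)\le D^\gamma+O(\sqrt{r/\gamma})$. Let $r\to0$ and then $\gamma\to0$. Every limit point of $D^\gamma$ minimizes $\Pi$, which proves (c).

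\subsection{Proof of Propositions \ref{prop:lb} and \ref{prop:ub}}\label{app:bounds}

\subsubsection{The lower bound}
We first show that, as $D\to0$ and uniformly in $\q$,
\begin{equation}\label{eq:local}
H_\q(D)-\lambda J_\q(D)\ge\mu d-o(1).
\end{equation}
Let $a=1-D/\rho$. We can write $V=aG+\sqrt{aD}\,Z'$, with $Z'$ standard Gaussian and independent of $G$. Put $U=G\sqrt{a/D}$. Then $V$ is a multiple of $U+Z'$, and since $a\le1$,
\begin{equation}\label{eq:rev}
H_\q(D)-\lambda J_\q(D)+\lambda d\ge H(b|U+Z')+\lambda\,\mmse(U|b,U+Z').
\end{equation}
Fix $\ell>0$. The variance of $U$ tends to infinity. So its law is a mixture in which total weight $1-o(1)$ is carried by uniform laws on cubes of side $\ell$. Revealing the component can only decrease the two nonnegative terms on the right of (\ref{eq:rev}). Suppose that $U$ is uniform on such a cube $Q$, which the quantizer cuts into sets $S_c$. Then the right side equals
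\[
\lambda d+\frac{1}{|Q|}\sum_c\big(\sH(S_c)-\lambda\sJ(S_c)\big)-\frac{\sH(Q)}{|Q|}\ge\lambda d+\mu d-d\,h(\ell).
\]
Since $h(\ell)\to0$ as $\ell\to\infty$ (Lemma~\ref{lem:interval} below), (\ref{eq:local}) follows.

Now take quantizers that meet the entropy constraint at rates $R\to\infty$, and let $D_-$ be as in Proposition~\ref{prop:formula}(b). We may assume that $D_-\to0$, since $2^{2\alpha R}D(\q)\to\infty$ along any subsequence on which $D_-$ stays away from zero. The condition $\Pi'(D_-)=0$ reads $tJ_\q(D_-)=D_-s(D_-)$, and this tends to $\rho$. By Proposition~\ref{prop:formula}(a), (\ref{eq:Istar}) and (\ref{eq:local}),
\[
\alpha\rho R\ln2\ge\Pi(D_-)\ge\frac\rho2\ln\frac{\rho\,C_X}{eD_-}+\lambda\rho+\alpha\rho\mu-o(1).
\]
Together with $D(\q)\ge D_-/\rho$, this proves Proposition~\ref{prop:lb}.

\subsubsection{The upper bound}
Let $\bar h(\sigma)$ and $\bar\jmath(\sigma)$ be the values of $\bar h$ and $\bar\jmath$ for the partition $\mathcal{P}/\sigma$. By de Bruijn's identity, $\sigma\bar h'(\sigma)=\bar\jmath(\sigma)$. Let $U$ be uniform on a convex cell, and let $\Sigma$ be its posterior covariance given $\sqrt sU+Z$. The posterior is a log-concave function times a Gaussian density of covariance $\mathbf{I}/s$, so $\Sigma\preceq\mathbf{I}/s$ by the Brascamp--Lieb inequality \cite{BL}. Hence
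\[
\frac{d}{ds}\big(s\,\E\,\mathrm{tr}\,\Sigma\big)=\E\,\mathrm{tr}(\Sigma-s\Sigma^2)\ge0 .
\]
By (\ref{eq:HJ}) with $s=\sigma^{-2}$, $\bar\jmath(\sigma)$ is nondecreasing. Therefore
\begin{equation}\label{eq:growth}
\bar h(\sigma)\ge\bar h+\bar\jmath\,\ln\sigma,\qquad\sigma\ge1 .
\end{equation}

Fix $\epsilon>0$, let $n=\lfloor2^{dR}\rfloor$, and define $\Delta$ by
\[
I^*(\Delta^2)+\alpha\rho\bar h+\epsilon=t\ln n .
\]
By (\ref{eq:Istar}), $n$ is of order $\Delta^{-d/\alpha}$, and
\begin{equation}\label{eq:Delta}
2^{2\alpha R}\Delta^2/\rho\to C_X\exp(2\alpha\bar h-1+2\epsilon/\rho).
\end{equation}
Draw the labels as in Section~\ref{sec:design}, and write $D=\sigma^2\Delta^2$. We need two estimates.

First, fix $\sigma$. As $\Delta\to0$, $V/\Delta$ becomes uniform modulo the period. So the entropy of the cell containing $G$, given $V$, tends to $d\bar h(\sigma)$. Let $\pi_S$ be the cell probabilities given $V$. By Jensen's inequality, the expected entropy lost by passing from cells to labels is at most
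\[
\sum_S\pi_S\ln\Big(1+\frac{1}{n\pi_S}\Big)\le\sum_S\sqrt{\pi_S/n}=O(n^{-1/2}).
\]
Thus $H_\q(\sigma^2\Delta^2)\to d\bar h(\sigma)$ in probability. By monotonicity, the convergence is uniform on compact ranges of $\sigma$.

Second, let $Z'$ be an independent copy of $Z$, and let $1/n+\chi(\sigma)$ be the probability that $V+\sqrt DZ$ and $V+\sqrt DZ'$ have the same label. Then $\chi\ge0$ and $H_\q(D)\ge-\ln(1/n+\chi(\sigma))$. The mean of $\chi(\sigma)$ over the labelling is at most the probability that the two points share a cell, which is $O(\sigma^{-d})$. Fix $\beta\in(1,\alpha)$. Apply Markov's inequality at $\sigma=1,2,4,\ldots$ and use the monotonicity of $H_\q$. For a suitable constant $C$, with probability at least $1/2$,
\begin{equation}\label{eq:coll}
H_\q(D)\ge-\ln\big(1/n+C\sigma^{-d\beta/\alpha}\big)\quad\text{for all }D\in[\Delta^2,\rho].
\end{equation}

Fix labellings that satisfy both estimates. Then $\Pi(\Delta^2)=t\ln n-\epsilon+o(1)$. We claim that, for large $R$, $\Pi(D)>\Pi(\Delta^2)$ whenever $\sigma\ge1+\epsilon$. Choose a large constant $\sigma_1$ and a small constant $D_1$. The $O(1)$ terms below depend on neither.
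\begin{itemize}
\item If $1+\epsilon\le\sigma\le\sigma_1$, then (\ref{eq:Istar}) and (\ref{eq:growth}) give $\Pi(D)-\Pi(\Delta^2)\ge\rho(\alpha\bar\jmath-1)\ln\sigma-o(1)>0$.
\item If $\sigma\ge\sigma_1$ and $D\le D_1$, then (\ref{eq:coll}) gives $tH_\q(D)\ge\min\{t\ln n,\rho\beta\ln\sigma\}-O(1)$. Also, $I^*(D)\ge I^*(D_1)$ and $I^*(D)\ge I^*(\Delta^2)-\rho\ln\sigma-O(1)$. Hence
\[
\Pi(D)-\Pi(\Delta^2)\ge\min\{I^*(D_1),\rho(\beta-1)\ln\sigma_1\}-O(1)>0 .
\]
\item If $D\ge D_1$, then $n\sigma^{-d\beta/\alpha}\to0$, and (\ref{eq:coll}) gives $\Pi(D)\ge t\ln n-o(1)$.
\end{itemize}
This proves the claim, so every minimizer of $\Pi$ is smaller than $(1+\epsilon)^2\Delta^2$.

If $\E[G|\q(G)]=0$, change the label of one remote cell lying in $\{y_1>0\}$. The conditional mean then becomes nonzero. By Fano's inequality, the change in $H_\q$ is uniformly as small as we like, so the claim still holds. Proposition~\ref{prop:formula}(c) now gives $D(\q)\le(1+\epsilon)^2\Delta^2/\rho$. Proposition~\ref{prop:ub} follows from (\ref{eq:Delta}) on letting $\epsilon\to0$.

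\subsection{Proof of Theorems \ref{thm:scalar} and \ref{thm:enc}}\label{app:scalar}

\subsubsection{Properties of intervals}

\begin{lem}\label{lem:interval}
The function $j$ decreases strictly from $1$ to $0$, and $\ell j(\ell)$ is increasing. We have $h(\ell)>j(\ell)$ for all $\ell$, and $h(\ell)-j(\ell)=O(e^{-\ell^2/8})$ as $\ell\to\infty$. Finally, $h$ is an increasing convex function of $j$.
\end{lem}

\begin{IEEEproof}
Write $\sH(\ell)=\ell h(\ell)$ and $\sJ(\ell)=\ell j(\ell)$. De Bruijn's identity gives $j=-\ell h'$, so $h-j=\sH'$ and $\sJ'=-\ell\sH''$. Differentiating under the integral,
\[
\sH'(\ell)=\E\big[-\ln(\Psi(Z)-\Psi(Z-\ell))\big]-1 .
\]
Since $\Psi(Z)$ is uniform, $\E[-\ln\Psi(Z)]=1$. So $\sH'$ is positive and tends to zero. A second differentiation gives
\begin{equation}\label{eq:Jprime}
\sJ'(\ell)=\ell\int\frac{\varphi(x+\ell/2)\varphi(x-\ell/2)}{\Psi(x+\ell/2)-\Psi(x-\ell/2)}\,dx
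=\int_0^\infty\frac{2\varphi(x)\,dx}{\int_0^1\cosh(\ell xz/2)\,e^{\ell^2(2-z^2)/8}\,dz}.
\end{equation}
Thus $\sJ'$ decreases strictly from $1$, and $0<\sJ'(\ell)\le e^{-\ell^2/8}$. Also $\sJ(0+)=0$ by (\ref{eq:HJ}), and $\sH'(\ell)=\int_\ell^\infty\sJ'(y)\,dy/y$. All the claims except the last follow.

Substitute $\ell=e^\theta$ and $x=e^w$ in (\ref{eq:Jprime}). The denominator is log-convex in $(\theta,w)$, because $\cosh$ has a power series with nonnegative coefficients, and sums and products preserve log-convexity. The numerator $2\varphi(e^w)e^w$ is log-concave. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem; see \cite{BL}). So $e^\theta\sJ'(e^\theta)$ is log-concave in $\theta$, and so are its integral $\sJ(e^\theta)$ and the function $j(e^\theta)$. Since $dh/d\theta=-j$,
\[
\frac{dh}{dj}=\Big(-\frac{d\ln j}{d\theta}\Big)^{-1}.
\]
This is positive and nonincreasing in $\theta$, hence nondecreasing in $j$.
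\end{IEEEproof}

\subsubsection{Intervals are the optimal cells}

\begin{lem}\label{lem:extremal}
Let $\lambda\ge0$ and $\mu=\inf_{\ell>0}\{h(\ell)-\lambda j(\ell)\}$. Then $\sH(S)-\lambda\sJ(S)\ge\mu|S|$ for every bounded measurable $S\subset\mathbb{R}$.
\end{lem}

\begin{IEEEproof}
Letting $\ell\to\infty$ shows that $\mu\le0$. Assume $|S|>0$ and write $p=p_S$. This function is analytic, takes values in $(0,1)$, and has finitely many critical points. We must show that
\[
\int\mathcal{L}[p]\ge0,\qquad\mathcal{L}[p]:=\eta(p)-\mu p-\lambda p'^2/p .
\]
For $M\in(0,1)$, let $P_M=p_{[-a,a]}$, with $a$ chosen so that $P_M(0)=M$. For $0<y<M$, let $\omega(y,M)$ be the value of $|P_M'|$ at the two points where $P_M=y$.

\emph{Step 1: a bound on slopes.} Let $O$ be a component of $\{p>y\}$, and let $M_O$ be the maximum of $p$ on $O$. We claim that $|p'|\le\omega(y,M_O)$ at both endpoints of $O$. The argument is modelled on Kolmogorov's comparison theorem \cite{Kolm}.

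For any interval $T$, the function $g=p-p_T$ cannot have signs $-,+,-$ at three points $x_1<x_2<x_3$. To see this, consider
\[
f(z)=c_1\varphi(x_1-z)-c_2\varphi(x_2-z)+c_3\varphi(x_3-z),\qquad c_1,c_2,c_3>0 .
\]
After division by $\varphi(x_2-z)$, this is a decreasing exponential plus an increasing exponential minus $c_2$. We can choose the $c_i$ so that this convex function vanishes at both ends of $T$. Then $f\le0$ on $T$ and $f\ge0$ elsewhere, so $(1_S-1_T)f\ge0$. Integration gives $c_1g(x_1)-c_2g(x_2)+c_3g(x_3)\ge0$, which excludes the stated signs.

Suppose now that the claim fails at the right endpoint $x^*$ of $O$; the other endpoint is symmetric. Then $|p'(x^*)|>\omega(y,M)$ for some $M>M_O$. Choose $T$ so that $p_T$ is a translate of $P_M$, with center $x_0<x^*$ and $p_T(x^*)=y$. Then $g$ is positive just to the left of $x^*$ and negative just to the right. If $x_0\in\bar O$, then $g(x_0)\le M_O-M<0$. Otherwise the left endpoint of $O$ lies in $(x_0,x^*)$, and there $p=y<p_T$. In both cases $g$ has the excluded signs.

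\emph{Step 2: top parts of $P_M$.} We claim that
\begin{equation}\label{eq:top}
\int_{\{P_M>y\}}\mathcal{L}[P_M]\ge0\qquad\text{for }0\le y<M .
\end{equation}
For $y=0$ this is the definition of $\mu$. Put $u=-\ln P_M$ and $v=u-\mu-\lambda u'^2$, so that $\mathcal{L}[P_M]=P_Mv$. Then $v$ is even, $v(0)>0$, and $v'=u'(1-2\lambda u'')$, with $u'\ge0$ on $[0,\infty)$.

We check that $u'''\ge0$ on $[0,\infty)$, which is a case of the GHS inequality \cite{EMN}. Fix $x\ge0$, and let $f$ be the density proportional to $\varphi(z-x)1_{[-a,a]}(z)$. Its mean is $\bar z=x-u'(x)\in[0,x]$, and its third central moment is $-u'''(x)$. For $s>0$, the difference $\delta(s)=f(\bar z+s)-f(\bar z-s)$ is nonnegative when $s<s_0:=a-\bar z$ and nonpositive when $s>s_0$. Since $\int_0^\infty s\,\delta(s)\,ds=0$,
\[
-u'''(x)=\int_0^\infty s(s^2-s_0^2)\,\delta(s)\,ds\le0 .
\]
So on $[0,\infty)$ the function $v$ first increases and then decreases, and it changes sign at most once, from positive to negative. Hence $\int_{-x}^xP_Mv$ first increases from zero and then possibly decreases to its limit. That limit is nonnegative, which proves (\ref{eq:top}).

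\emph{Step 3: summing over peaks.} Change variables on each monotone piece of $p$. Since $\eta(y)-\mu y\ge0$, Step 1 gives
\begin{align*}
\int\mathcal{L}[p]&=\int_0^1\sum_{x:\,p(x)=y}\Big(\frac{\eta(y)-\mu y}{|p'(x)|}-\frac{\lambda|p'(x)|}{y}\Big)dy\\
&\ge\int_0^1\sum_{O}2\Big(\frac{\eta(y)-\mu y}{\omega(y,M_O)}-\frac{\lambda\,\omega(y,M_O)}{y}\Big)dy,
\end{align*}
where $O$ runs over the components of $\{p>y\}$. Assign each component to its leftmost highest point. Components shrink as $y$ grows. So a local maximum of height $M$ is assigned a component exactly when $y$ lies in an interval with upper end $M$. Its total contribution is therefore an integral of the form (\ref{eq:top}), and is nonnegative.
\end{IEEEproof}

\subsubsection{Completion of the proof}
By Lemma~\ref{lem:interval}, $\ell_\alpha$ exists and is unique. Let $\lambda$ be the slope $dh/dj$ at $\ell_\alpha$. By convexity, the infimum in Lemma~\ref{lem:extremal} is $\mu=h(\ell_\alpha)-\lambda/\alpha$. Proposition~\ref{prop:lb} gives
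\[
\liminf_{R\to\infty}2^{2\alpha R}D^*_{1,enc}(R)\ge\Gamma(\alpha)C_X .
\]
Apply Proposition~\ref{prop:ub} to a single interval of length $\ell<\ell_\alpha$, and let $\ell\uparrow\ell_\alpha$. This gives
\[
\limsup_{R\to\infty}2^{2\alpha R}D^*_1(R)\le\Gamma(\alpha)C_X .
\]
Since $D^*_{1,enc}\le D^*_1$, both limits are established.

The convex curve $(j,h)$ starts at the origin, so $\alpha h(\ell_\alpha)=h(\ell_\alpha)/j(\ell_\alpha)$ is nonincreasing in $\alpha$. Moreover,
\[
\ln\Gamma(\alpha)=1+2\alpha\big(h(\ell_\alpha)-j(\ell_\alpha)\big)>1 .
\]
For $\alpha\ge2$ we have $\ell_\alpha=\alpha\,\ell_\alpha j(\ell_\alpha)\ge\alpha\ell_2/2$. Lemma~\ref{lem:interval} then gives $\Gamma(\alpha)=e+O(e^{-c\alpha^2})$.

\subsection{Proof of Theorem \ref{thm:vector}}\label{app:vector}

\subsubsection{The lower bound for vector quantization}
Fix $\epsilon\in(0,1)$, and put $\kappa=\frac{1-\epsilon}{2}\sqrt{(\ln d)/d}$ and $u_1=d^{1/2-\epsilon/4}$. We show that, for large $d$ and every bounded measurable $S$,
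\begin{equation}\label{eq:highd}
\sH(S)\ge\Big(\frac12+\kappa-\frac{\kappa}{u_1}\Big)\sJ(S).
\end{equation}
Proposition~\ref{prop:lb} with $\mu=0$ then gives (\ref{eq:vlb}), after renaming $\epsilon$.

Assume $|S|>0$, fix $v\in\mathbb{R}^d$, and write $p=p_S$. Let $\nu$ be the law of $Z$ given $v+Z\in S$, and put
\[
u=-\ln p(v),\qquad\beta=\E_\nu Z=\frac{\nabla p(v)}{p(v)},\qquad w=d-\E_\nu\|Z\|^2=-\frac{\nabla\!\cdot\!\nabla p(v)}{p(v)}.
\]
The relative entropy of $\nu$ with respect to the standard Gaussian law is $u$. For $0\le k\le1$, let $\gamma_k=\mathcal{N}(\beta,\mathbf{I}/(1+2k))$. A direct calculation, with $\ln(1+2k)\ge2k-2k^2$, gives
\begin{equation}\label{eq:tilt}
u\ge\Big(\frac12+k\Big)\|\beta\|^2+kw-k^2d+\mathrm{KL}(\nu\|\gamma_k).
\end{equation}
In particular, $\|\beta\|^2\le2u$. We also have
\begin{equation}\label{eq:edge}
\mathrm{KL}(\nu\|\gamma_k)\ge\ln\|\beta\|-4 .
\end{equation}
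Indeed, $\nu$-almost everywhere, $\ln(d\nu/d\gamma_k)$ equals $f(z):=k\|g\|^2-\langle\beta,g\rangle+\text{const}$, where $g=z-\beta$. Let $g_1$ be the component of $g$ along $\beta$. On $|g_1|\le\|\beta\|/4$, the derivative of $f$ in $g_1$ is at most $-\|\beta\|/2$. The complementary event has $\gamma_k$-probability at most $4/\|\beta\|$. So under $\gamma_k$, the value of $f$ lies in any given unit interval with probability at most $6/\|\beta\|$. It follows that
\[
\nu(f\le x)\le\E_{\gamma_k}[e^f;\,f\le x]\le10e^x/\|\beta\| .
\]
Hence $\E_\nu f\ge\ln(\|\beta\|/10)-1$, which proves (\ref{eq:edge}).

Let $k(u)$ be $0$ for $u\le u_1$, be $\kappa$ for $u\ge2u_1$, and be linear in between. We claim that, for large $d$,
\begin{equation}\label{eq:point}
u\ge\Big(\frac12+\kappa\Big)\|\beta\|^2+k(u)\,w .
\end{equation}
Note that $\kappa\|\beta\|^2\le4\kappa u_1\le1$ when $u\le2u_1$. There are four cases.
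\begin{itemize}
\item Let $\|\beta\|^2\le u$. The claim is clear if $u\le u_1$. Otherwise, (\ref{eq:tilt}) with $k=8\kappa$ gives $\kappa w\le u/8+8\kappa^2d\le u/4$, which suffices.
\item Let $\|\beta\|^2>u\ge u_1$. By (\ref{eq:edge}), the last term of (\ref{eq:tilt}) is at least $\frac12\ln u_1-4\ge\kappa^2d+1$. Use (\ref{eq:tilt}) with $k=k(u)$. If $k(u)<\kappa$, the spare $1$ covers $\kappa\|\beta\|^2$.
\item Let $\|\beta\|^2>u$ and $e^{10}\le u\le u_1$. Use (\ref{eq:tilt}) with $k=0$. Its last term is at least $1\ge\kappa\|\beta\|^2$.
\item Let $u\le e^{10}$. Among sets of a given Gaussian measure $\Psi(x)$, half-spaces maximize $\|\beta\|$. So $\|\beta\|^2/(2u)\le(\varphi(x)/\Psi(x))^2/(-2\ln\Psi(x))$. This continuous function is strictly less than $1$, by (\ref{eq:tilt}) with $k=0$, and tends to $0$ as $x\to\infty$. On the range $u\le e^{10}$ it is therefore bounded away from $1$, independently of $d$.
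\end{itemize}
Multiply (\ref{eq:point}) by $p(v)$ and integrate. Integration by parts gives
\[
\int k(u)\,w\,p=-\int k'(u)\frac{\|\nabla p\|^2}{p}\ge-\frac{\kappa}{u_1}\sJ(S),
\]
and (\ref{eq:highd}) follows.

\subsubsection{The upper bound for vector quantization}
We use Zador's random Voronoi partitions \cite{Zador}. Let $s=\sqrt{(\ln d)/d}$ and $r^2=d(1-s)/s$, and let $v_d$ be the volume of the unit ball. Place $n_0$ independent uniform points in a cube $Q$ of volume $n_0v_dr^d$, and partition $Q$ into their Voronoi cells, which are convex. Let $\mathcal{E}$ be the vector from the nearest of these points to an independent uniform point of $Q$. Put $T=\|\mathcal{E}+Z\|^2$.

As $n_0\to\infty$, $(\|\mathcal{E}\|/r)^d$ converges, with all its moments, to a standard exponential variable $\chi$. For $d>2$ we have $\E\chi^{2/d}<1$, and $\mathrm{Var}(\chi^{2/d})=O(d^{-2})$. So for large $n_0$,
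\[
\E T\le d/s,\qquad\mathrm{Var}\,T=\mathrm{Var}\|\mathcal{E}\|^2+4\E\|\mathcal{E}\|^2+2d=O(d/s).
\]
The Cram\'er--Rao and Jensen inequalities give $d\,\E\bar\jmath\ge d^2/\E T\ge ds$.

The volume-weighted mean of $\ln|S|$ over the cells is at least $\ln(|Q|/n_0)$. By (\ref{eq:HJ}) and polar coordinates,
\begin{align*}
d\,\E\bar h&\le h_{\rm diff}(\mathcal{E}+Z)-\ln(v_dr^d)\\
&\le\ln\frac d2+\Big(\frac d2-1\Big)\ln\E T+\frac12\ln(2\pi e\,\mathrm{Var}\,T)-d\ln r\\
&\le-\frac d2\ln(1-s)+\frac12\ln(ds)+O(1).
\end{align*}
Therefore
\begin{equation}\label{eq:ratio}
\frac{\E\bar h}{\E\bar\jmath}\le\frac12+\frac s4+O(s^2)+\frac{\ln(ds)+O(1)}{2ds}=\frac12+\frac{1+o(1)}{2}\,s .
\end{equation}

Since $\alpha\ge\sqrt d$, we have $\E\bar\jmath>1/\alpha$. Choose $\theta\in(0,1)$ so that $\theta\,\E\bar\jmath$ is slightly larger than $1/\alpha$. Stack $k^d$ independent copies of the random partition into a large cube. Attach to one face a single undivided box, so that the cube fills a fraction $\theta$ of the resulting box. The undivided box contributes only $O(k^{d-1})$ to the sums of $\sH$ and $\sJ$. By the law of large numbers, the parameters of this partition tend to $(\theta\,\E\bar h,\theta\,\E\bar\jmath)$ as $k\to\infty$.

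Apply Proposition~\ref{prop:ub} and let $\theta\,\E\bar\jmath\downarrow1/\alpha$. The left side of (\ref{eq:vub}) is then at most $\exp(2\,\E\bar h/\E\bar\jmath-1)$. By (\ref{eq:ratio}), this is at most $1+(1+o(1))s$, which completes the proof.

\end{document}
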